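# Recursively Feasible Tube Multipliers for Adaptive Model Predictive Control: Construction and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic tube model predictive control (MPC) certifies its set inclusions by non-negative multiplier matrices. Recomputing them after the parameter set shrinks can make a feasible problem infeasible. We ask how many half-spaces a tube needs if this is never to happen and the Euclidean contraction rate is overestimated by at most a factor $1+\epsilon$. We consider tubes with free offsets and rules that compute each multiplier row from the direction it certifies. In state dimension $n\ge3$, such a rule preserves feasibility for all systems and nested parameter polytopes exactly when it preserves convexity of support functions. For fixed $n$, this requires order $\epsilon^{-(n-3/2)}$ half-spaces, against $\epsilon^{-(n-1)/2}$ without updates. A spline construction attains this order for $n\ge7$, and up to a squared logarithm for $n=6$. For $n=3,4,5$ it uses $O(\epsilon^{-(n-1)})$ half-spaces. The construction covers every quadratically stabilized system in these dimensions, whereas multipliers affine in the parameter can lose a factor $n$ in admissible uncertainty, whatever the number of half-spaces.

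## 1 Introduction

Robust MPC enforces constraints on an uncertain system by enclosing its possible trajectories in a tube. For multiplicative uncertainty, Fleming, Kouvaritakis and Cannon [6] use cross sections $\{x:Vx\le\alpha\}$ with a fixed matrix $V$ and offsets $\alpha$ optimized online. Inclusions between consecutive cross sections are certified by non-negative matrices $H^j$ with $H^jV=V\phi^j$, one for each vertex $\phi^j$ of the model set. These multipliers are computed in advance, row by row. The online problem is then a quadratic program whose size is governed by the number of rows of $V$.

Adaptive MPC shrinks the model set as data arrive, and recursive feasibility has been secured in several ways. The schemes in [8,9] restrict the cross sections to scaled translates of one polytope. Configuration constraints [14] are a milder restriction on the offsets, and classes of this type were recently shown to approximate all convex bodies [7]. Lu and Cannon [10] keep the offsets free and use multipliers affine in the parameter; see also [11]. A backup mechanism for infeasible updates is used in [5].

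Zhang and Shi [17] take the most direct route: the offsets are free, and the multipliers are recomputed at the new vertices. Their feasibility argument reuses the previous tube. That tube still contains the trajectories, but the new multipliers need not certify this, as an example in Section 5 shows. This suggests a question. *Can the multipliers be recomputed so that feasibility is never lost and almost no contraction is given up, and how many rows does $V$ then need?*

In this work we show that they can. For row-by-row rules and a relative loss $\epsilon$ in the contraction rate, we determine the order of the required number of rows in every dimension $n\ge7$:
$$\epsilon^{-(n-1)/2}\ \text{ without updates},\qquad \epsilon^{-(n-3/2)}\ \text{ with updates}.$$
The lower bound holds for all $n\ge3$. Our upper bound exceeds it by a factor $\log^2(1/\epsilon)$ for $n=6$ and by $\epsilon^{-1/2}$ for $n=3,4,5$.

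The proofs reduce the question to approximating support functions from finitely many values by a positive linear operator that preserves convexity. Linearity in the data is what separates this problem from that of [7]. Obstructions to convexity for piecewise linear interpolation are known [3], but we know of no earlier bounds on the number of values needed. Our tools are a coupling of Strassen type [13], Schneider's regularization [12], Schoenberg's spline operator [4], and Bronshtein's entropy bound [2]. Replacing a Minkowski average by a random sample is an idea familiar from [1].

Section 2 formulates the problem. Section 3 characterizes the admissible rules and proves the lower bound. Section 4 gives the construction and the main theorem. Section 5 contains an example and a comparison with affine multipliers, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|H\|_\infty$ for the largest absolute row sum, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the vector of ones. Vector inequalities and maxima are entrywise. A function $f:\mathbb R^n\to\mathbb R$ is *sublinear* if it is convex and positively homogeneous, that is, the support function of a nonempty compact convex set. The derivative in direction $d$ is $\partial_d$. The letter $C$ denotes positive constants that depend only on $n$ and may change between occurrences.

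### 2.2 Problem setup

Consider the system and constraints
$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k,\qquad Fx_k+Gu_k\le\mathbf 1,\tag{1}$$
where $x_k\in\mathbb R^n$ and $A,B$ are affine in the parameter. Let $u_k=Kx_k+v_k$ and $\phi(\theta)=A(\theta)+B(\theta)K$. An estimator supplies polytopes $\Theta_0\supseteq\Theta_1\supseteq\cdots$ containing $\theta^*$. Let $V\in\mathbb R^{m\times n}$ have nonzero rows $a_1^{\rm T},\dots,a_m^{\rm T}$.

**Definition 1.** A *multiplier rule* for $V$ is a positively homogeneous Borel map $h:\mathbb R^n\to\mathbb R^m$, bounded on the unit sphere, such that $h(c)\ge0$ and $V^{\rm T}h(c)=c$ for all $c$. The matrix with rows $h(\phi^{\rm T}a_i)^{\rm T}$ is denoted by $H(\phi)$.

Thus $H(\phi)\ge0$ and $H(\phi)V=V\phi$. The customary rule minimizes the row sum $\mathbf 1^{\rm T}h(c)$.

Fix a horizon $N$, a matrix $H_c\ge0$ with $H_cV=F+GK$, and $\gamma>0$ with $\gamma\|H_c\|_\infty\le1$. For a state $x$ and a polytope $\Theta$ with vertices $\theta^j$, the problem $\mathbb P(x,\Theta)$ has the constraints
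$$\begin{aligned}
&\alpha_0\ge Vx,\qquad \alpha_N\le\gamma\mathbf 1,\\
&\alpha_{l+1}\ge H(\phi(\theta^j))\alpha_l+VB(\theta^j)v_l,\\
&H_c\alpha_l+Gv_l\le\mathbf 1,
\end{aligned}\tag{2}$$
for all $j$ and $0\le l<N$. Adding $Vz_l$ to the error offsets of [17], where $z_l$ is the nominal state, turns the tube inequalities there into those of (2). We use a simpler terminal condition, which relies on
$$\|H(\phi(\theta))\|_\infty\le1\quad\text{for all }\theta\in\Theta.\tag{3}$$

**Definition 2.** A rule is *safe* if the following holds for all problem data satisfying (3), all polytopes $\Theta'\subseteq\Theta$ and all $\theta^*\in\Theta'$. Whenever $(v_0,\dots,v_{N-1})$ is feasible for $\mathbb P(x,\Theta)$, the problem $\mathbb P(\phi(\theta^*)x+B(\theta^*)v_0,\Theta')$ is feasible.

Quadratic stability means that $\|\phi(\theta)\|\le\rho<1$ on $\Theta_0$ in suitable coordinates. We therefore say that a rule has *loss at most $\epsilon$* if
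$$\|H(\phi)\|_\infty\le(1+\epsilon)\|\phi\|\quad\text{for all }\phi\in\mathbb R^{n\times n}.\tag{4}$$
Our goal is to find $m_n(\epsilon)$, the least number of rows of a matrix $V$ admitting a safe rule with loss at most $\epsilon$.

Each rule defines a positive linear operator that reproduces linear functions:
$$\mathcal Tf(c)=\sum_{i=1}^m h_i(c)f(a_i).$$
Replacing $(a_i,h_i)$ by $(a_i/\|a_i\|,\|a_i\|h_i)$ does not change $\mathcal T$ on sublinear functions.

**Lemma 3.** *If (4) holds for all matrices of rank one, then*
$$\sum_i h_i(c)\|a_i\|\le(1+\epsilon)\|c\|\quad\text{for all }c.\tag{5}$$
*If the rows have unit length, then (5) implies (4) and*
$$\sum_i h_i(c)\|a_i-c\|^2\le2\epsilon\quad\text{for }\|c\|=1.\tag{6}$$

**Proof.** Let $a_1$ be a longest row and take $\phi=a_1c^{\rm T}/\|a_1\|^2$. The first row of $H(\phi)$ is $h(c)^{\rm T}$, so $\|a_1\|\mathbf 1^{\rm T}h(c)\le(1+\epsilon)\|c\|$. This gives (5). For unit rows, (4) follows from $\|\phi^{\rm T}a_i\|\le\|\phi\|$, and the sum in (6) equals $2\mathbf 1^{\rm T}h(c)-2$. ∎

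If safety is not required, the least number of rows has order $\epsilon^{-(n-1)/2}$. Indeed, (6) and $\mathbf 1^{\rm T}h(c)\ge1$ show that the normalized rows form a $\sqrt{2\epsilon}$-net of the sphere. Conversely, for a net of angular radius $\delta<\pi/2$, linear programming duality bounds the least row sum by $\|c\|/\cos\delta$.

## 3 Safe Multiplier Rules

In this section we express safety as a property of $\mathcal T$ and then derive a lower bound on the number of rows.

### 3.1 Characterization

Call a rule *convexity preserving* if $\mathcal Tf$ is sublinear whenever $f$ is.

**Theorem 4.** *A convexity preserving rule is safe, and the shifted sequence $(v_1,\dots,v_{N-1},0)$ is feasible after the update. If $n\ge3$, every safe rule is convexity preserving.*

**Proof.** Define the map
$$\mathcal F_\Theta(\alpha,v)=\max_j\{H(\phi(\theta^j))\alpha+VB(\theta^j)v\},$$
which is nondecreasing in $\alpha$. Iterating it from $Vx$ gives the smallest offsets compatible with a given input sequence.

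*Sufficiency.* Call $\alpha$ *tight* if $\alpha=(f(a_i))_i$ for a sublinear $f$. The $i$th entry of $\mathcal F_\Theta(\alpha,v)$ is then $f^+(a_i)$, where
$$f^+(c)=\max_{\theta\in\Theta}\{\mathcal Tf(\phi(\theta)^{\rm T}c)+c^{\rm T}B(\theta)v\}.$$
Here the maximum over the vertices equals the maximum over $\Theta$ because $\mathcal Tf$ is convex. Since $f^+$ is sublinear, $\mathcal F_\Theta$ preserves tightness. The formula also shows that $\mathcal F_{\Theta'}\le\mathcal F_\Theta$ on tight vectors.

Take a solution of (2), put $v_N=0$, and let $x^+$ be the successor state. Define $\alpha'_0=Vx^+$ and $\alpha'_{l+1}=\mathcal F_{\Theta'}(\alpha'_l,v_{l+1})$. These vectors are tight, and $\alpha'_0\le\mathcal F_\Theta(Vx,v_0)\le\alpha_1$. By induction,
$$\alpha'_{l+1}\le\mathcal F_\Theta(\alpha'_l,v_{l+1})\le\mathcal F_\Theta(\alpha_{l+1},v_{l+1})\le\alpha_{l+2},\qquad l\le N-2.$$
This gives the stage constraints for $l\le N-2$, and also $\alpha'_{N-1}\le\gamma\mathbf 1$. The last stage constraint follows from the choice of $\gamma$, and the terminal constraint from (3).

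*Necessity.* Suppose that $f$ is sublinear and $p=\mathcal Tf$ is not. Only finitely many values of $f$ matter, so we may take $f$ to be the support function of a polytope $\mathcal S$. There are vectors $c_\pm$ with midpoint $c_0$ such that
$$2p(c_0)>p(c_+)+p(c_-).$$
They are linearly independent, because $p\ge f$ makes $p$ convex on every line through the origin. As $n\ge3$, some row, say $a=a_1$, lies outside their span.

Translating $\mathcal S$ by $z$ adds $c^{\rm T}z$ to $p(c)$. We may therefore arrange that $p(c_\pm)=0$ and that $a^{\rm T}s<0$ on $\mathcal S$. Then $p(c_0)>0$. Choose $x_0,x_1$ with
$$a^{\rm T}x_0=-1,\quad c_\pm^{\rm T}x_0=0,\qquad a^{\rm T}x_1=0,\quad c_\pm^{\rm T}x_1=-1.$$
For $s\in\mathcal S$ and $c\in\{c_+,c_-,c_0\}$, the matrix $A_{s,c}=-sc^{\rm T}-x_1a^{\rm T}$ satisfies
$$A_{s,c}x_0=x_1,\qquad A_{s,c}x_1=s,\qquad A_{s,c}^{\rm T}a=|a^{\rm T}s|\,c.$$
Take $A(\theta)=\theta\in\mathbb R^{n\times n}$, $B=0$, $K=0$, and
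$$\Theta={\rm conv}\{\tau A_{s,c_\pm}:s\in\mathcal S\},\qquad \Theta'=\{\tau A_{s,c_0}:s\in\mathcal S\}\subseteq\Theta.$$
On $\Theta$ we have $\|H(\theta)\|_\infty=O(\tau)$, so (3) holds for small $\tau>0$.

The smallest offsets from $x_0$ under $\Theta$ begin with $Vx_0$, $\tau Vx_1$ and $\tau^2(f(a_i))_i$. Their first entries are nonpositive. The first entry of $\alpha_3$ is zero because $p(c_\pm)=0$, and $\alpha_4=O(\tau^4)$.

From the successor $\tau x_1$ under $\Theta'$, the smallest offsets have $\alpha'_1=\tau^2(f(a_i))_i$. Hence the first entry of $\alpha'_2$ is
$$2b:=\tau^3p(c_0)\max_{s\in\mathcal S}|a^{\rm T}s|>0.$$
Impose the single constraint $a^{\rm T}x\le b$, with $H_c=e_1^{\rm T}/b$, $\gamma=b$ and $N=4$. For small $\tau$, $\mathbb P(x_0,\Theta)$ is feasible and $\mathbb P(\tau x_1,\Theta')$ is not. ∎

### 3.2 Lower bound on the number of rows

Convexity preservation forces the rows used at one direction to be combinations of the rows used on either side of it. The next lemma is a finite, conic form of the coupling theorem in [13].

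**Lemma 5.** *Let $h$ be convexity preserving, $c=c_1+c_2$, and $h'=h(c_1)+h(c_2)$. There are numbers $\pi_{ij}\ge0$ such that*
$$\sum_j\pi_{ij}a_j=h_i(c)a_i\ \text{ for all }i,\qquad \sum_i\pi_{ij}\le h'_j\ \text{ for all }j.$$

**Proof.** Otherwise Farkas' lemma gives $x_i\in\mathbb R^n$ and numbers $y_j\ge0$ with $x_i^{\rm T}a_j\le y_j$ for all $i,j$ and $\sum_ih_i(c)x_i^{\rm T}a_i>\sum_jh'_jy_j$. For $f(a)=\max_ix_i^{\rm T}a$ this yields $\mathcal Tf(c)>\mathcal Tf(c_1)+\mathcal Tf(c_2)$, a contradiction. ∎

**Proposition 6.** *For $n\ge3$, a convexity preserving rule satisfying (5) has $m\ge C^{-1}\epsilon^{-(n-3/2)}$.*

**Proof.** Normalize the rows and put $\eta=\sqrt\epsilon$. By adjusting $C$, we may assume $\eta\le10^{-3}$. Let $(c,d)$ be a uniformly random orthonormal pair, and let $P$ be the orthogonal projection onto its span. Set
$$t=24\eta,\qquad c_\pm=c\cos t\pm d\sin t,\qquad h'=\frac{h(c_+)+h(c_-)}{2\cos t},$$
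and take $\pi$ from Lemma 5.

*Step 1: a test function with a small convexity gap.* Let $\Sigma=P+\eta^{-1}(I-P)$ and $f(a)=\|\Sigma a\|$. Then $1\le f(a_i)\le1+\|a_i-c\|/\eta$. By (5), (6) and the Cauchy–Schwarz inequality, $\mathcal Tf(c)\le3$.

Put $\Delta=\sum_jh'_jf(a_j)-\mathcal Tf(c)$. Each pair $(c_\pm,P)$ has the same law as $(c,P)$, so
$$\mathbb E\Delta=(1/\cos t-1)\,\mathbb E\,\mathcal Tf(c)\le2t^2.$$
For the unit vectors $b_i=\Sigma a_i/f(a_i)$, Lemma 5 gives
$$\frac12\sum_{i,j}\pi_{ij}\|b_i-b_j\|^2\le\sum_{i,j}\pi_{ij}f(a_j)(1-b_i^{\rm T}b_j)\le\Delta.\tag{7}$$

*Step 2: many rows have a partner.* Call $(i,j)$ *good* if
$$\|a_i-c\|\le6\eta,\qquad \min_\pm\|a_j-c_\pm\|\le6\eta,\qquad \|b_i-b_j\|\le4t.$$
Note that $h_i(c)=\sum_j\pi_{ij}a_i^{\rm T}a_j\le\sum_j\pi_{ij}$. Apply (6) to failures of the first two conditions and (7) to failures of the third. The total weight $h_i(c)$ of the indices $i$ with no good pair $(i,j)$ is then at most
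$$\frac1{18}+\frac1{18\cos t}+\frac{\Delta}{8t^2}.$$
This has expectation below $1/2$. Since $\mathbf 1^{\rm T}h(c)\ge1$,
$$\mathbb E\sum_{(i,j)\ \rm good}h_i(c)\ge\frac12.\tag{8}$$

*Step 3: a given pair is rarely good.* Let $(i,j)$ be good. For $l\in\{i,j\}$ we have $\|(I-P)a_l\|\le6\eta$, so
$$f(a_l)\le7,\qquad \big|\,\|Pb_l\|-1/f(a_l)\big|\le36\eta^2.$$
Together with $\|b_i-b_j\|\le4t$, this gives $|f(a_i)-f(a_j)|\le C\eta$, and hence $\|\Sigma(a_j-a_i)\|\le C\eta$. Therefore
$$\|(I-P)(a_j-a_i)\|\le C\eta^2,\qquad\text{while}\qquad |d^{\rm T}(a_j-a_i)|\ge\sin t-12\eta\ge\eta.$$
Thus the projection of $a_j-a_i$ onto $c^\perp$ is nonzero and makes an angle at most $C\eta$ with the line through $d$. Conditionally on $c$, this has probability at most $C\eta^{n-2}$.

Goodness also requires $\|a_j-c\|\le30\eta$. This event depends only on $c$ and has probability at most $C\eta^{n-1}$. Since $\sum_ih_i(c)\le2$, inequality (8) gives $1/2\le Cm\eta^{2n-3}$. ∎

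## 4 Construction of Safe Rules

We first smooth the support function, which creates curvature. We then replace the smoothing integral by a finite sum. The error made at one scale is absorbed by the curvature created at the next larger scale. Throughout this section, $n\ge3$.

### 4.1 Smoothing and curvature

For a $C^2$ function $\Phi$ near the unit sphere and an orthonormal pair $(c,d)$, define
$$\mathcal D\Phi=\partial_d^2\Phi(c)-\partial_c\Phi(c)+\Phi(c).$$
This is the second derivative at $c$, in direction $d$, of the homogeneous extension $\|x\|\Phi(x/\|x\|)$. The extension is convex if $\mathcal D\Phi\ge0$ for all orthonormal pairs. Linear functions are annihilated by $\mathcal D$.

Let $\beta$ be the tensor product of $n$ centered cubic B-splines [4]. It is even and non-negative, has integral one and Lipschitz second derivatives, and vanishes outside $[-2,2]^n$. It is at least $6^{-n}$ on the unit ball, and
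$$\sum_{j\in\mathbb Z^n}\beta(j-x)=1,\qquad\sum_{j\in\mathbb Z^n}j\,\beta(j-x)=x.\tag{9}$$
Put $\varrho=2\sqrt n$, $L=4\varrho+4$ and $r_0=1/(2\varrho)$. Following the regularization in [12, Section 3.4], let
$$\mathcal G_rf(x)=\int\beta(y)f(x+ry)\,dy,\qquad0<r\le r_0.$$
For continuous $f$, differentiating the kernel gives
$$r^2\mathcal D\mathcal G_rf=\int\psi(y)f(c+ry)\,dy,\qquad\psi=\partial_d^2\beta+r\partial_c\beta+r^2\beta.\tag{10}$$

Call a sublinear $f$ *normalized at $c$* if it is smooth away from the origin and $f\ge0=f(c)$. For such $f$, define the non-negative quantity
$$q(r)=r^{-n}\int_{\|x-c\|\le r}(\partial_d^2f+f)(x)\,dx.$$

**Lemma 7.** *If $f$ is normalized at $c$ and $r\le r_0$, then $\mathcal D\mathcal G_rf\ge6^{-n}q(r)$.*

**Proof.** At $x=c+ry$, Euler's identity and convexity give
$$f(x)-\partial_cf(x)=(x-c)^{\rm T}\nabla f(x)\ge f(x)-f(c)=f(x).$$
Hence $\mathcal D\mathcal G_rf\ge\int\beta(y)(\partial_d^2f+f)(c+ry)\,dy$. Restrict the integral to $\|y\|\le1$. ∎

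### 4.2 Discretization at one scale

We use two published results.

* **Entropy of convex functions** ([2]; [15, Corollary 2.7.10]). The convex 1-Lipschitz functions from a fixed ball in $\mathbb R^p$ to $[0,1]$ have sup-norm covering numbers $\mathcal N(\delta)$ with $\log\mathcal N(\delta)=O(\delta^{-p/2})$.
* **Dudley's bound** ([16, Chapters 4 and 5]). Let a class of continuous functions be bounded by $b$ and have sup-norm covering numbers $\mathcal N(\delta)$. For i.i.d. $z_1,\dots,z_M$ and $0<\delta_0\le b$,
$$\mathbb E\sup_g\Big|\frac1M\sum_{\nu=1}^Mg(z_\nu)-\mathbb Eg(z_1)\Big|\le C\delta_0+\frac C{\sqrt M}\int_{\delta_0}^b\sqrt{1+\log\mathcal N(\delta)}\,d\delta.$$

Define
$$m_*(r)=\begin{cases}r^{-(2n-2)},&3\le n\le5,\\ r^{-9}\log^2(1/r),&n=6,\\ r^{-(2n-3)},&n\ge7.\end{cases}$$

**Lemma 8.** *For each $r\le r_0/L$ there is an operator $\mathcal T_rf(x)=\sum_iw_i(x)f(p_i)$, with non-negative $C^2$ weights near the unit sphere, such that:*

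*(a) it reproduces linear functions, and $\mathcal T_r\|\cdot\|\le1+Cr^2$ on the sphere;*

*(b) its values on the sphere involve at most $Cm_*(r)$ nodes $p_i$, all nonzero;*

*(c) for every orthonormal pair $(c,d)$ and every $f$ normalized at $c$,*
$$|\mathcal D\mathcal T_rf-\mathcal D\mathcal G_rf|\le6^{-n}L^{-3}q(Lr).$$

**Proof.** Write $\varphi(y)=f(c+ry)$, so that
$$\int_{\|y\|\le L}(r^{-2}\partial_d^2\varphi+\varphi)\,dy=L^nq(Lr).\tag{11}$$
A constant $0<\kappa\le1/(2n)$, depending only on $n$, will be chosen in each case. Until then, dependence on it is shown by writing $C_\kappa$.

**Case (1): $3\le n\le5$.** On the boundary of $[-1,1]^n$, take a uniform grid of mesh $\delta\in[\kappa r^2/2,\kappa r^2]$. Let $\Pi f$ be the multilinear interpolant on the facets, extended homogeneously, and put $\mathcal T_r=\mathcal G_r\Pi$. There are at most $C\delta^{-(n-1)}$ nodes, which gives (b).

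For $0<\|x\|\le2$ we have $\Pi f(x)=\mathbb Ef(x+Y)$, where $\mathbb EY=0$ and $\|Y\|_1\le\ell:=2n\delta$. Thus $\mathcal T_rf(c)$ averages $f$ over a centered perturbation of $c$ of size at most $Cr$. This gives (a), by the Cauchy–Schwarz inequality.

The vector $Y$ lies in the convex hull of the points $\pm\ell e_i$. Subtracting the tangent plane of $f$ at $x$, we obtain
$$0\le\Pi f(x)-f(x)\le\sum_i\big[f(x+\ell e_i)-2f(x)+f(x-\ell e_i)\big].$$
In (10), bound $|\psi|$ by a fixed smooth function supported in $\|y\|\le\varrho+1$, and move the second differences onto that function. By (11),
$$r^2|\mathcal D\mathcal G_r(\Pi f-f)|\le C(\ell/r)^2\int_{\|y\|\le L}\varphi\le C\kappa^2r^2q(Lr).$$
A small $\kappa$ gives (c).

**Case (2): $n\ge6$.** For shifts $z_1,\dots,z_M\in[0,1]^n$, set
$$\mathcal T_rf(x)=\frac1M\sum_{\nu=1}^M\sum_{j\in\mathbb Z^n}\beta(j+z_\nu-x/r)\,f\big(r(j+z_\nu)\big).$$
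Property (a) follows from (9) as before. Only nodes within $\varrho r$ of the sphere are used, and there are at most $CMr^{-(n-1)}$ of them. Choose $u\in[0,1]^n$ congruent to $-c/r$ modulo $\mathbb Z^n$, and define
$$Z(\xi)=\frac1M\sum_{\nu,j}\xi(j+z_\nu+u)-\int\xi.$$
Differentiating as in (10) gives
$$r^2(\mathcal D\mathcal T_rf-\mathcal D\mathcal G_rf)=Z(\psi\varphi).\tag{12}$$

*Step 1: reduction to convex functions of $n-2$ variables.* Complete $(c,d)$ to an orthogonal matrix $[c\ d\ U]$ and use the coordinates
$$y=sc+(1+rs)(td+Uw).$$
If $\|y\|\le\varrho$, then $|s|\le\varrho$ and $|t|,\|w\|\le2\varrho$. Also $1+rs\in[1/2,3/2]$, so the Jacobian is bounded above and below. By homogeneity,
$$\varphi(y)=(1+rs)g(t,w),\qquad g(t,w):=\varphi(td+Uw).$$
Let $g_i=g(i\kappa,\cdot)$ and $\Lambda_i(t)=\max\{0,1-|t/\kappa-i|\}$. Define
$$\begin{aligned}
\tilde\varphi(y)&=(1+rs)\sum_i\Lambda_i(t)g_i(w),\\
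e(y)&=(1+rs)\sum_i\Lambda_i(t)(g_{i-1}-2g_i+g_{i+1})(w).
\end{aligned}$$
Between two adjacent nodes, a convex function lies below its chord and above the extensions of both neighboring chords. Its interpolation error is therefore at most the second difference at either node. Hence $0\le\tilde\varphi-\varphi\le e$.

Moreover, $g_{i-1}-2g_i+g_{i+1}=\kappa\int\Lambda_i\,\partial_t^2g\,dt$ and $\int\Lambda_i=\kappa$. With $\Omega=\{|t|\le2\varrho+2,\ \|w\|\le2\varrho\}$, this gives
$$\int|\psi|e\,dy\le C\kappa^2\int_\Omega\partial_t^2g\le C\kappa^2r^2q(Lr).\tag{13}$$
For the last inequality, integrate $\partial_t^2g=(1+rs)\partial_d^2\varphi$ over $s\in[-1,0]$ and $(t,w)\in\Omega$. This region lies in $\|y\|\le L$, so (11) applies.

Let $\mu=\max_{\|y\|\le L-1}\varphi$. Jensen's inequality on unit balls and (11) give $\mu\le Cq(Lr)$. Every $g_i$ that occurs is convex with values in $[0,\mu]$ on $\|w\|\le2\varrho+1$. It is therefore $\mu$-Lipschitz on $\|w\|\le2\varrho$.

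Consequently, $\psi\tilde\varphi$ and $|\psi|e$ are linear combinations, with absolute coefficient sum at most $C_\kappa\mu$, of functions
$$\xi(y)=\chi(y)(1+rs)\Lambda_i(t)\Gamma(w).\tag{14}$$
Here $\chi\in\{\psi,|\psi|\}$, $|i\kappa|\le2\varrho+1$, and $\Gamma$ is a convex 1-Lipschitz function from the ball of radius $2\varrho$ in $\mathbb R^{n-2}$ to $[0,1]$. Each $\xi$ is taken to be zero for $\|y\|>\varrho$.

*Step 2: choice of the shifts.* Consider the functions $z\mapsto\sum_j\xi(j+z+u)$ on $[0,1]^n$, for all $\xi$ in (14), all frames $[c\ d\ U]$, and all $u\in[0,1]^n$. Their means under the uniform law are $\int\xi$. Each sum has at most $5^n$ nonzero terms.

These functions are uniformly bounded. They depend in a $C_\kappa$-Lipschitz way on the frame, on $u$, and on $\Gamma$ in the sup norm. The entropy bound thus gives $\log\mathcal N(\delta)\le C_\kappa\delta^{-(n-2)/2}$.

Apply Dudley's bound to independent uniform shifts, with $M\ge2$ and $\delta_0=M^{-2/(n-2)}$. Some realization satisfies $|Z(\xi)|\le C_\kappa\zeta_M$ simultaneously for all $\xi$, frames and $u$, where
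$$\zeta_M=M^{-1/2}\log M\quad(n=6),\qquad\zeta_M=M^{-2/(n-2)}\quad(n\ge7).$$

*Step 3: the error.* For these shifts, $0\le\tilde\varphi-\varphi\le e$ and (13) give
$$|Z(\psi\varphi)|\le|Z(\psi\tilde\varphi)|+|Z(|\psi|e)|+2\int|\psi|e\le(C_\kappa\zeta_M+C\kappa^2r^2)\,q(Lr).$$
First fix a small $\kappa$. Then take $M$ to be a sufficiently large constant multiple of $r^{-4}\log^2(1/r)$ for $n=6$, or of $r^{-(n-2)}$ for $n\ge7$. Equation (12) gives (c), and the count $CMr^{-(n-1)}$ gives (b). ∎

### 4.3 Main result

**Theorem 9.** *For $n\ge3$ and $0<\epsilon\le1/2$,*
$$C^{-1}\epsilon^{-(n-3/2)}\le m_n(\epsilon)\le C\begin{cases}\epsilon^{-(n-1)},&3\le n\le5,\\ \epsilon^{-9/2}\log^2(1/\epsilon),&n=6,\\ \epsilon^{-(n-3/2)},&n\ge7.\end{cases}$$

**Proof.** The lower bound follows from Lemma 3, Theorem 4 and Proposition 6.

For the upper bound, fix $J\ge1$ and put $r_j=r_0L^{-j}$ and $\lambda_j=L^{3(j-J)}$ for $0\le j\le J$. Let $\omega(f)=\sum_i(f(e_i)+f(-e_i))$, which vanishes on linear functions. A normalized $f$ satisfies $0\le f(x)\le\|x\|\omega(f)$. By (10), there is a constant $C_0=C_0(n)$ such that $\mathcal D\mathcal G_{r_0}f\le C_0\omega(f)$ for all such $f$.

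On the unit sphere, define
$$\mathcal Tf=\frac{\sum_{j=1}^J\lambda_j\mathcal T_{r_j}f+C_0\lambda_0\,\omega(f)}{\sum_{j=1}^J\lambda_j},\tag{15}$$
and extend homogeneously. This operator is positive and reproduces linear functions. It therefore defines a multiplier rule whose rows are the nodes, including the $\pm e_i$, scaled to unit length.

To prove convexity preservation, it suffices to consider $f$ smooth away from the origin. Every sublinear function is a pointwise limit of smooth ones [12, Section 3.4], and $\mathcal T$ uses finitely many values. Given $(c,d)$, subtracting $\nabla f(c)^{\rm T}x$ normalizes $f$ at $c$ without changing $\mathcal D\mathcal Tf$. Lemmas 7 and 8 give a telescoping sum:
$$\begin{aligned}
\sum_{j=1}^J\lambda_j\mathcal D\mathcal T_{r_j}f&\ge6^{-n}\sum_{j=1}^J\big[\lambda_jq(r_j)-\lambda_{j-1}q(r_{j-1})\big]\\
&\ge-6^{-n}\lambda_0q(r_0)\ge-C_0\lambda_0\,\omega(f).
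\end{aligned}$$
Since $\mathcal D$ maps a constant to itself, $\mathcal D\mathcal Tf\ge0$. The rule is safe by Theorem 4.

The denominator in (15) is at least one. On the sphere, Lemma 8(a) therefore gives
$$\mathcal T\|\cdot\|-1\le C\sum_{j=1}^J\lambda_jr_j^2+C\lambda_0\le CL^{-2J}.$$
Choose the least $J$ for which the right side is at most $\epsilon$. The loss is at most $\epsilon$ by Lemma 3, and $r_J$ has order $\sqrt\epsilon$. The number of rows is at most $2n+C\sum_jm_*(r_j)\le Cm_*(r_J)$. ∎

The usual closed-loop argument now applies. Let $Q,R$ be positive definite, and let $\mathbf v^+$ denote the shift of $\mathbf v=(v_0,\dots,v_{N-1})$. Following [17], minimize positive definite quadratic costs $J_k$ satisfying $J_{k+1}\le J_k$ and
$$J_k(\phi(\theta)x+B(\theta)v_0,\mathbf v^+)\le J_k(x,\mathbf v)-x^{\rm T}Qx-u^{\rm T}Ru\tag{16}$$
for all $\theta\in\Theta_k$, where $u=Kx+v_0$.

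**Corollary 10.** *Suppose that $\|\phi(\theta)\|\le\rho<1$ on $\Theta_0$. Use such costs and the rule (15) with $(1+\epsilon)\rho\le1$. If $\mathbb P(x_0,\Theta_0)$ is feasible, then every $\mathbb P(x_k,\Theta_k)$ is feasible, the constraints in (1) hold, and $x_k\to0$.*

**Proof.** Condition (3) follows from (4), so the shifted input is feasible by Theorem 4. The constraints hold because $Fx_k+Gu_k\le H_c\alpha_0+Gv_0$. Summing (16) along the closed loop bounds $\sum_kx_k^{\rm T}Qx_k$ by the initial optimal cost. ∎

**Remark 11.** The lower bound already applies to the single system $x_{k+1}=\theta x_k$, with $\theta$ in the Frobenius ball of radius $1/(1+\epsilon)$. Condition (3) on this ball implies (4) for matrices of rank one. The ball also contains the polytopes used in the proof of Theorem 4.

**Remark 12.** The lower bound concerns free offsets, row-by-row rules without memory, and arbitrary constraints and nested polytopes. It does not cover schemes that restrict the offsets, retain earlier solutions, or exploit a particular estimator. For example, homothetic offsets $\alpha=Vz+\sigma\mathbf 1$, $\sigma\ge0$, make $h(c)^{\rm T}\alpha$ convex in $c$ under the least-row-sum rule. Such tubes stay feasible with order $\epsilon^{-(n-1)/2}$ rows. Leaving the offsets free thus costs a factor of order at least $\epsilon^{-(n-2)/2}$.

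## 5 Example and Comparison

We first show that nested parameter sets alone do not preserve feasibility. Let $n=3$, let $V$ have the rows $\pm e_1,\pm e_2,\pm e_3,\pm a$ with $a=(1,1,1)^{\rm T}/2$, and use the least-row-sum rule. Take $B=0$, $K=0$ and
$$A(\theta)=\frac18\begin{bmatrix}1+\theta&1+\theta&2\theta\\1-\theta&-1-\theta&-2\theta\\0&0&0\end{bmatrix},\qquad\Theta_0=[-1,1].$$
Then $\|H(A(\theta))\|_\infty\le1/2$ on $\Theta_0$. Impose $e_1^{\rm T}x\le1$, with $H_c$ selecting the row $e_1$. Let $\gamma=1$, $N=9$ and $x_0=-512(1,-1,0)^{\rm T}$.

Index the offsets by their rows. Under $\Theta_0$ the smallest offsets satisfy
$$\alpha_{l+1}(e_1)=\max\{\alpha_l(a)/2,\ \alpha_l(-e_3)/4\},\qquad\alpha_{l+1}(a)=\alpha_l(e_1)/8,\qquad\alpha_l(-e_3)=0.$$
These entries remain nonpositive, and $\alpha_9\le\mathbf 1$. Hence the initial problem is feasible.

The successor is $x_1=-128e_2$. Let $\Theta_1=[-1,0]$. The new problem requires $\alpha_1(e_1)\ge0$ and $\alpha_1(e_2)\ge16$. At the new vertex $\theta=0$, the multiplier of $A(0)^{\rm T}e_1$ puts weight $1/8$ on each of $e_1$ and $e_2$. Thus $\alpha_2(e_1)\ge2$, and the problem is infeasible.

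Multipliers affine in the parameter [10] avoid this failure. Their conservatism, however, cannot be removed by adding rows.

**Proposition 13.** *Let $V$ be any nonzero matrix with $n$ columns. Suppose that $\hat H(\theta)$ is affine in $\theta\in\mathbb R^{n\times n}$ and satisfies $\hat H(\theta)\ge0$, $\hat H(\theta)V=V\theta$ and $\|\hat H(\theta)\|_\infty\le1$ on the Frobenius ball of radius $\rho>0$. Then $\rho\le1/n$.*

**Proof.** Scale $V$ so that a longest row $a_1$ has unit length. For $\theta=\rho a_1c^{\rm T}$ with $\|c\|\le1$, write the entries of the first row of $\hat H(\theta)$ as $p_i+\ell_i^{\rm T}c$. Non-negativity gives $\|\ell_i\|\le p_i$, and the multiplier equation gives $\sum_ia_i\ell_i^{\rm T}=\rho I$. Taking traces yields $n\rho\le\sum_ip_i\le1$. ∎

In contrast, for every $\rho<1$ the rule (15) with $(1+\epsilon)\rho\le1$ is safe and satisfies (3) on this ball. This is the whole range of quadratic stability.

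## 6 Conclusion

For $n\ge3$, a row-by-row multiplier rule preserves feasibility under all nested updates exactly when it preserves convexity of support functions. Such rules exist with arbitrarily small loss in the contraction rate. For $n\ge7$, the least number of rows has order $\epsilon^{-(n-3/2)}$, which nearly doubles the exponent needed without updates.

The exact order remains open for $3\le n\le6$. The constants in the construction grow rapidly with $n$ and have not been optimized, and the shifts for $n\ge6$ come from a probabilistic argument. Finding small explicit safe rules in low dimensions is a natural next step.

## References

[1] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

[2] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[3] P. Choné and H. Le Meur. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numerical Functional Analysis and Optimization*, 22, 2001.

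[4] C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.

[5] A. Dey and S. Bhasin. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

[6] J. Fleming, B. Kouvaritakis and M. Cannon. Robust tube MPC for linear systems with multiplicative uncertainty. *IEEE Transactions on Automatic Control*, 60, 2015.

[7] B. Houska, M. A. Müller and M. E. Villanueva. On universal Minkowski classes of polytopes: Theory and applications. arXiv:2610.41966, 2026.

[8] J. Köhler, E. Andina, R. Soloperto, M. A. Müller and F. Allgöwer. Linear robust adaptive model predictive control: Computational complexity and conservatism. arXiv:1909.01813, 2019.

[9] M. Lorenzen, M. Cannon and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103, 2019.

[10] X. Lu and M. Cannon. Robust adaptive tube model predictive control. *American Control Conference*, 2019.

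[11] A. Parsi, D. Liu, A. Iannelli and R. S. Smith. Dual adaptive MPC using an exact set-membership reformulation. arXiv:2211.16300, 2022.

[12] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[13] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

[14] M. E. Villanueva, M. A. Müller and B. Houska. Configuration-constrained tube MPC. *Automatica*, 163, 2024.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[17] K. Zhang and Y. Shi. Adaptive model predictive control for a class of constrained linear systems with parametric uncertainties. *Automatica*, 117, 2020. arXiv:1901.03930.
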